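# Droop Control with Resized Converters Is Within 5/4 of Optimal Centralized Control in Resistive Multi-Terminal HVDC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a multi-terminal HVDC (MTDC) grid can gain from communication once the sizes of its converters are part of the design. We use a linear model with resistive lines and white-noise disturbances. The cost is the capacitance-weighted voltage variance, plus the mean square current of each converter divided by its rating. We show that any ratings can be redistributed among the terminals, with their total fixed, so that droop control costs at most $5/4$ times as much as optimal centralized control with the original ratings. This holds for all connected networks, capacitances and disturbance covariances. The factor $5/4$ is sharp, and without redistribution no constant factor is possible. For equal capacitances and independent disturbances of equal intensity, we also treat designs with at most $m$ converters. Droop control, with suitable placement and sizing, is then within a factor $16$ of every design with the same limits on converter count and total rating. We determine the optimal cost up to the same factor.

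## I. Introduction

The voltages in an MTDC grid are regulated by converters that inject current at the terminals. Andreasson, Tegling, Sandberg and Johansson [1] compared three ways of doing this: a slack bus, decentralized droop control, and distributed averaging proportional-integral (DAPI) control. They showed that the voltage variance per terminal grows without bound on one- and two-dimensional lattices with a slack bus, and stays bounded with the other two schemes.

That comparison does not charge for hardware or control current. The slack bus uses one converter, whereas the other schemes use one at every terminal and can reach any variance by raising their gains. It is therefore natural to fix the hardware budget first. *Given a number of converters and a total rating, how much better than droop control can any controller be?*

Several lines of work bear on this question. Optimal controllers for spatially invariant systems have gains that decay with distance [2]. On graphs of moderate growth, truncating the optimal feedback to a large neighborhood loses little [3], with constants that depend on the system. Electrical networks admit explicit optimal controllers for certain costs [4]. Bounds for actuator placement with quadratic cost are given in [5], again in terms of the system data. Placing several slack buses is the noise-free leader selection problem, which has convex relaxations [6] and greedy and spectral guarantees [7], but does not account for control effort. We know of no earlier bound, uniform over resistive networks, that compares droop with unrestricted control on a common hardware budget.

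This paper gives two such bounds.

- If converters may be installed at every terminal, droop with redistributed ratings loses a factor of at most $5/4$ (Theorem 3), and this is sharp. The proof rests on a diagonal upper bound for a matrix square root.
- If only $m$ converters are allowed, and capacitances and disturbances are uniform, the factor is at most $16$ (Theorem 7). The optimal cost is comparable to the sum of two explicit terms, one depending on $m$ and the other on the total rating.

Section II sets up the problem. Sections III and IV prove the two bounds, and Section V applies the second to lattices. Section VI gives extremal examples, and Section VII concludes.

## II. Model and problem setup

### A. Notation

The network is a connected graph on $\{1,\dots,n\}$, $n\ge2$, with line resistances $R_{ij}>0$. Its Laplacian $L$ has edge weights $1/R_{ij}$, eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and pseudoinverse $L^+$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, $|\cdot|$ for the Euclidean norm, and $D_h=\operatorname{diag}(h)$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

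### B. Model

As in [1], the voltage deviations obey

$$C\,dV=(-LV+u)\,dt+dw,\qquad V(0)=0. \tag{1}$$

Here $C=\operatorname{diag}(C_i)\succ0$ contains the capacitances, $u$ is the controlled current, and $w$ is a Brownian motion with covariance $\Sigma\succeq0$ per unit time.

Terminal $i$ has a *rating* $\mu_i\ge0$, and $\mu\neq0$. If $\mu_i=0$, the terminal has no regulating converter and $u_i=0$. Otherwise its current is charged at the rate $u_i^2/\mu_i$. This is how the resistive loss scales in a converter built from $\mu_i$ identical parallel modules. Ratings are continuous variables and impose no hard current limit.

### C. Controllers

*Droop control* is $u=-D_gV$, where $g\ge0$, $g\ne0$, and $g_i=0$ whenever $\mu_i=0$.

*Slack bus control* holds the voltages on a nonempty set $S$ at zero. We write $L_{-S}$ for $L$ with the rows and columns in $S$ deleted.

An *admissible controller* is any progressively measurable $u$, supported where $\mu_i>0$, such that $\mathrm E\int_0^T|u|^2dt<\infty$ for all $T$ and $\mathrm E|V(T)|^2/T\to0$. It may be centralized, dynamic or nonlinear. Every stable DAPI loop on the installed converters is admissible.

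### D. Performance metric

The cost is

$$J=\limsup_{T\to\infty}\frac1T\,\mathrm E\int_0^T\Big(V^TCV+\sum_{i:\mu_i>0}\frac{u_i^2}{\mu_i}\Big)dt. \tag{2}$$

For a stable linear closed loop this is a squared $\mathcal H_2$ norm. Any relative weight between the two terms can be absorbed into $\mu$.

Let $J_{\rm opt}(\mu)$ be the infimum of (2) over admissible controllers, and let $J_{\rm droop}(\mu,g)$ be the cost of droop control. A *budget* $(m,\beta)$, with $1\le m\le n$ and $\beta>0$, allows all $\mu$ with at most $m$ nonzero entries and $\sum_i\mu_i\le\beta$. Taking infima over these $\mu$, set

$$J^*_{\rm opt}(m,\beta)=\inf_\mu J_{\rm opt}(\mu),\qquad J^*_{\rm droop}(m,\beta)=\inf_{\mu,g}J_{\rm droop}(\mu,g).$$

## III. $\mathcal H_2$ performance with a fixed total rating

Put $x=C^{1/2}V$ and $v=C^{-1/2}u$, and define

$$A=C^{-1/2}LC^{-1/2},\quad \bar\Sigma=C^{-1/2}\Sigma C^{-1/2},\quad \nu=C^{-1}\mu,\quad p=C^{1/2}\mathbf 1 .$$

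Then $x$ has drift $-Ax+v$ and noise covariance $\bar\Sigma$. The integrand in (2) becomes $|x|^2+\sum v_i^2/\nu_i$. The kernel of $A$ is spanned by $p$, and $p^TD_\nu p=\sum_i\mu_i>0$. Hence

$$M=(A^2+D_\nu)^{1/2}$$

is positive definite. We first evaluate the optimal cost by the usual completion of squares.

**Lemma 1 (Optimal cost).** $J_{\rm opt}(\mu)=\operatorname{tr}\big(\bar\Sigma(A+M)^{-1}\big)$.

*Proof.* Let $P=(A+M)^{-1}$. Since $(A+M)A+A(A+M)+D_\nu=(A+M)^2$, we have

$$AP+PA+PD_\nu P=I.$$

By Itô's formula, the expected integral in (2) equals

$$T\operatorname{tr}(\bar\Sigma P)-\mathrm E\big[x(T)^TPx(T)\big]+\mathrm E\int_0^T\sum_{i:\nu_i>0}\frac{\big(v_i+\nu_i(Px)_i\big)^2}{\nu_i}\,dt .$$

Thus $J\ge\operatorname{tr}(\bar\Sigma P)$ for every admissible controller. The feedback $v=-D_\nu Px$ attains this value. It is stabilizing because $(A+D_\nu P)^TP+P(A+D_\nu P)=I+PD_\nu P\succ0$. ∎

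If $\nu$ is a constant vector, then $M\preceq A+D_\nu^{1/2}$ by diagonalization. For general $\nu$ this inequality fails. The next lemma restores it with a different diagonal matrix of the same total rating.

**Lemma 2 (Diagonal majorant).** *Let $\beta=\sum_i\mu_i$. There is a vector $h>0$ such that*

$$\sum_iC_ih_i^2=\beta\qquad\text{and}\qquad (A^2+D_\nu)^{1/2}\preceq A+D_h .$$

*Proof.* The set $\mathcal K=\{h\ge0:|D_hp|^2=\beta\}$ is homeomorphic to a simplex. For $h\in\mathcal K$, the matrix $N=A+D_h$ is positive definite. Define

$$X=\int_0^\infty e^{-tN}(D_\nu+D_h^2)e^{-tN}dt,$$

so that

$$NX+XN=D_\nu+D_h^2. \tag{3}$$

The off-diagonal entries of $N$ are nonpositive and the graph is connected. Hence $e^{-tN}$, for $t>0$, and $X$ have positive entries.

Send $h$ to the positive multiple of $D_p^{-1}Xp$ that lies in $\mathcal K$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, $h>0$ and $Xp=\theta D_hp$ for some $\theta>0$. Multiply (3) by $p^T$ on the left and $p$ on the right. Since $Np=D_hp$, we get $2\theta\beta=2\beta$, so $\theta=1$.

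The symmetric matrix $D_p(D_h-X)D_p$ now has zero row sums and nonpositive off-diagonal entries. It is a graph Laplacian, and therefore

$$X\preceq D_h. \tag{4}$$

Substituting $A=N-D_h$ in $M^2=A^2+D_\nu$ and using (3) gives

$$M^2=N^2+N(X-D_h)+(X-D_h)N.$$

Consequently $Y=A+X-M=N+(X-D_h)-M$ satisfies

$$NY+YN=N^2+M^2-NM-MN=(N-M)^2\succeq0 .$$

Since $N\succ0$, this Lyapunov equation implies $Y\succeq0$. Together with (4), we obtain $M\preceq A+X\preceq A+D_h$. ∎

We can now state the main result.

**Theorem 3 (Droop with resized converters).** *For every connected network, all capacitances and all ratings $\mu$, there are ratings $\mu'>0$ with $\sum_i\mu_i'=\sum_i\mu_i$ such that the droop gains*

$$g_i=\tfrac12\sqrt{C_i\mu_i'} \tag{5}$$

*satisfy*

$$J_{\rm droop}(\mu',g)\le\tfrac54\,J_{\rm opt}(\mu)$$

*for all disturbance covariances $\Sigma$ simultaneously. In particular, $J^*_{\rm droop}(n,\beta)\le\frac54J^*_{\rm opt}(n,\beta)$.*

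*Proof.* Take $h$ from Lemma 2 and set $\mu_i'=C_ih_i^2$. Then (5) reads $v=-\frac12D_hx$, and the integrand in (2) equals $\frac54|x|^2$. The closed-loop matrix $-(A+\frac12D_h)$ is symmetric, so the stationary value of $\mathrm E|x|^2$ is

$$\int_0^\infty\operatorname{tr}\big(\bar\Sigma e^{-t(2A+D_h)}\big)dt=\operatorname{tr}\big(\bar\Sigma(2A+D_h)^{-1}\big).$$

By Lemma 2, $A+M\preceq2A+D_h$. Lemma 1 therefore gives

$$\tfrac45J_{\rm droop}(\mu',g)=\operatorname{tr}\big(\bar\Sigma(2A+D_h)^{-1}\big)\le J_{\rm opt}(\mu). \tag{6}$$

∎

The fixed point is not needed for design. By (6), it suffices to minimize the convex function $\operatorname{tr}(\bar\Sigma(2A+D_h)^{-1})$ over $h\ge0$ with $0<\sum_iC_ih_i^2\le\beta$, and then use $\mu_i'=C_ih_i^2$ and (5). No controller with total rating at most $\beta$, including DAPI, can lower the resulting cost (2) by more than 20%.

## IV. Performance with a limited number of converters

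Theorem 3 installs some rating at every terminal. We now limit the number of converters as well. The following assumption holds in the rest of the paper.

**Assumption 1 (Uniform terminals).** $C=I$ and $\Sigma=I$.

Positive multiples of the identity reduce to this case by rescaling. The topology and resistances remain arbitrary.

Under droop control the stationary covariance is $\frac12G$, where $G=(L+D_g)^{-1}$. Thus

$$2J_{\rm droop}(\mu,g)=\operatorname{tr}G+\sum_{i:\mu_i>0}\frac{g_i^2}{\mu_i}G_{ii}. \tag{7}$$

Also $G_{ii}=(Ge_i)^T(L+D_g)(Ge_i)\ge g_iG_{ii}^2$, so

$$g_iG_{ii}\le1. \tag{8}$$

Performance will be described by two quantities:

$$\tau(m)=\sum_{i>m}\frac1{\lambda_i},\qquad \omega(\beta)=\min_{q>0,\ |q|^2\le\beta}\ \sum_{i=1}^n\big[(L+q_iI)^{-1}\big]_{ii}. \tag{9}$$

The minimization is separable and convex. The minimum is attained because the $i$th term is at least $1/(nq_i)$. That term is twice the variance that terminal $i$ would have if the whole grid used the uniform droop gain $q_i$.

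We first bound the optimal cost from below. The level-set step in the proof is the classical argument behind the maximal and dominated ergodic theorems; see [8].

**Lemma 4 (Lower bounds).** $J^*_{\rm opt}(m,\beta)\ge\max\{\frac12\tau(m),\frac14\omega(\beta)\}$.

*Proof.* Fix $\mu$ within the budget. Operator monotonicity of the square root gives $L\preceq M$, so $J_{\rm opt}(\mu)\ge\frac12\operatorname{tr}M^{-1}$. The matrix $M^2-L^2$ has rank at most $m$. By interlacing, the $i$th smallest eigenvalue of $M$ is at most $\lambda_{i+m}$ for $i\le n-m$. This proves the first bound.

For the second, take $h$ from Lemma 2, so that $|h|^2\le\beta$. For $t>0$ let

$$f(t)=(L+tI)^{-1}h=\int_0^\infty e^{-st}e^{-sL}h\,ds .$$

Each $f_i$ is continuous and strictly decreasing, from $\infty$ to $0$. Define $q_i$ by $f_i(q_i)=2$, and put

$$\Omega_t=\{i:q_i>t\}=\{i:f_i(t)>2\}.$$

Sum the equations $(L+tI)f(t)=h$ over $\Omega_t$. The Laplacian contributes $(f_i-f_j)/R_{ij}\ge0$ for each line from $i\in\Omega_t$ to $j\notin\Omega_t$. Hence

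$$2t\,|\Omega_t|\le\sum_{i\in\Omega_t}h_i .$$

Integrating over $t>0$ gives $|q|^2\le h^Tq$, and so $|q|^2\le\beta$.

Fix $i$, and let $y=(L+q_iI)^{-1}e_i$. By the maximum principle, $0\le y_j\le y_i$ for all $j$. Therefore

$$y^TLy\le y_i,\qquad y^TD_hy\le y_i\,y^Th=y_if_i(q_i)=2y_i .$$

The Cauchy–Schwarz inequality now gives

$$y_i^2\le\big[(2L+D_h)^{-1}\big]_{ii}\;y^T(2L+D_h)y\le4y_i\big[(2L+D_h)^{-1}\big]_{ii}.$$

Divide by $y_i=[(L+q_iI)^{-1}]_{ii}$, sum over $i$, and apply (6). This yields $\omega(\beta)\le4J_{\rm opt}(\mu)$. ∎

For the upper bound we choose the converter locations at random, from a determinantal distribution [9]. Such distributions are standard in column subset selection, where for general matrices the approximation factor grows linearly with the number of columns [10], [11]. The electrical structure removes this growth and lets us handle finite gains.

**Lemma 5 (Random placement).** *Let $0\preceq\Pi\preceq I$, $\Pi\mathbf 1=\mathbf 1$ and $\operatorname{rank}\Pi\le m$. There is a random set $S$, with $1\le|S|\le m$ and $\Pr(i\in S)=\Pi_{ii}$, that has the following property. For every vector $\rho>0$, the matrix*

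$$G^S=\Big(L+\sum_{i\in S}\rho_i^{-1}e_ie_i^T\Big)^{-1}$$

*satisfies*

$$\mathrm E\operatorname{tr}G^S\le2\operatorname{tr}\big((I-\Pi)L^+\big)+\sum_{i=1}^n\rho_i. \tag{10}$$

*Proof.* We have $\Pi=\int_0^1\Pi_t\,dt$, where $\Pi_t$ is the spectral projection of $\Pi$ for the eigenvalues above $t$. For $0<t<1$, it fixes $\mathbf 1$ and has rank at most $m$. The required marginals and the right side of (10) are affine in $\Pi$. By mixing over $t$, we may therefore assume that $\Pi$ is a projection.

If $\Pi=I$, let $S$ contain all terminals and use (8). Otherwise write $I-\Pi=UU^T$, where $U$ has $r\ge1$ orthonormal columns and $U^T\mathbf 1=0$. Let $U_T$ consist of the rows of $U$ indexed by $T$. Choose a set $T$ of size $r$ with probability $\det(U_T)^2$, and let $S$ be its complement. These probabilities sum to one by the Cauchy–Binet formula.

For each set $F$ of size $r-1$, define $\psi_F\in\mathbb R^n$ by

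$$\psi_F(i)=\det\begin{bmatrix}U_{\{i\}}\\U_F\end{bmatrix}.$$

This vector vanishes on $F$, and $\psi_F(i)^2=\Pr(T=F\cup\{i\})$ for $i\notin F$. Expansion along the first row gives $\psi_F=Ua_F$, where $a_F$ is a vector of cofactors. In particular $\mathbf 1^T\psi_F=0$. Cauchy–Binet also gives $\sum_Fa_Fa_F^T=\operatorname{adj}(U^TU)=I$, so

$$\sum_F\psi_F\psi_F^T=I-\Pi. \tag{11}$$

The diagonal of (11) shows that $\Pr(i\in S)=\Pi_{ii}$.

Fix $F$ and let $B$ be its complement, so that $|B|\ge2$. Attach a new node $i'$ to each $i\in B$ through a resistor $\rho_i$. Eliminate all original nodes by Kron reduction. The result is the Laplacian $\Lambda$ of a connected network on the new nodes [12]. It has two properties.

First, $1/\Lambda_{ii}$ is the resistance from $i'$ to the other new nodes when these are grounded. Thus

$$1/\Lambda_{ii}=\rho_i+G^{B\setminus\{i\}}_{ii}.$$

Second, let $\psi$ be the restriction of $\psi_F$ to $B$. Injecting the balanced currents $\psi$ at the new nodes dissipates the power

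$$\psi^T\Lambda^+\psi=\psi_F^TL^+\psi_F+\sum_{i\in B}\rho_i\psi_i^2 .$$

Every Laplacian is at most twice its diagonal part in the semidefinite order. Taking $z_i=\psi_i/(2\Lambda_{ii})$, we obtain

$$\psi^T\Lambda^+\psi\ge2\psi^Tz-z^T\Lambda z\ge\frac12\sum_{i\in B}\frac{\psi_i^2}{\Lambda_{ii}} .$$

Combining the last three displays gives

$$\sum_{i\in B}\psi_F(i)^2\,G_{ii}^{B\setminus\{i\}}\le2\psi_F^TL^+\psi_F+\sum_i\rho_i\psi_F(i)^2 .$$

Sum over $F$ and use (11):

$$\mathrm E\sum_{i\notin S}G^S_{ii}\le2\operatorname{tr}\big((I-\Pi)L^+\big)+\sum_i\rho_i(1-\Pi_{ii}).$$

By (8), $\mathrm E\sum_{i\in S}G^S_{ii}\le\sum_i\rho_i\Pi_{ii}$. Adding the two bounds proves (10). ∎

It remains to choose $\Pi$. Its rank bounds the number of converters, and its diagonal will control the rating they need. Let $q$ attain the minimum in (9), and put

$$y^{(i)}=(L+q_iI)^{-1}e_i,\qquad \alpha_i=(y^{(i)})^TLy^{(i)},\qquad \delta_i=q_i|y^{(i)}|^2>0 .$$

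Then $\sum_i(\alpha_i+\delta_i)=\omega(\beta)$.

The first half of the next proof is a matrix version of the harmonic-mean bound of Cheng and Liu [13, Theorem 4.2] for quantum hypothesis testing, which suggested this step. We give a direct argument.

**Lemma 6 (Choice of distribution).** *There is a matrix $\Pi$ satisfying the hypotheses of Lemma 5 such that*

$$\Pi_{ii}\le2q_i\delta_i\quad\text{for all }i,\qquad \operatorname{tr}\big((I-\Pi)L^+\big)\le2\sum_i\alpha_i+\tau(m).$$

*Proof.* Let $Z$ have rows $q_i(y^{(i)})^T$. Then $Z\mathbf 1=\mathbf 1$, and $I-Z$ has rows $(Ly^{(i)})^T$. Set

$$W=Z^TZ+(I-Z)^T(I-Z)\succeq\tfrac12I,\qquad \Pi_0=ZW^{-1}Z^T .$$

We have $0\preceq\Pi_0\preceq2ZZ^T$, so $(\Pi_0)_{ii}\le2q_i\delta_i$. Moreover, for every $x$,

$$x^T(I-\Pi_0)x=\min_z\big(|x-Zz|^2+|(I-Z)z|^2\big).$$

The minimum is nonnegative, and the choice $z=x$ bounds it from above. Therefore

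$$0\preceq I-\Pi_0\preceq2(I-Z)^T(I-Z).$$

It follows that $\Pi_0\mathbf 1=\mathbf 1$ and

$$\operatorname{tr}\big((I-\Pi_0)L^+\big)\le2\sum_i(Ly^{(i)})^TL^+(Ly^{(i)})=2\sum_i\alpha_i .$$

We now reduce the rank. The matrix $K=\Pi_0^{1/2}L^+\Pi_0^{1/2}$ annihilates $\mathbf 1$. Since $\Pi_0^{1/2}$ is a contraction, the $j$th largest eigenvalue of $K$ is at most $1/\lambda_{j+1}$ for $j<n$. Let $Q$ be the orthogonal projection onto the span of $\mathbf 1$ and $m-1$ leading eigenvectors of $K$ in $\mathbf 1^\perp$. Define

$$\Pi=\Pi_0^{1/2}Q\,\Pi_0^{1/2}.$$

Then $0\preceq\Pi\preceq\Pi_0$, $\Pi\mathbf 1=\mathbf 1$ and $\operatorname{rank}\Pi\le m$. Finally,

$$\operatorname{tr}\big((\Pi_0-\Pi)L^+\big)=\operatorname{tr}\big((I-Q)K\big)\le\tau(m).$$

∎

**Theorem 7 (Joint placement and sizing).** *Under Assumption 1, for every connected network and every budget $(m,\beta)$,*

$$\max\Big\{\frac{\tau(m)}2,\frac{\omega(\beta)}4\Big\}\le J^*_{\rm opt}(m,\beta)\le J^*_{\rm droop}(m,\beta)\le\frac43\tau(m)+\frac{10}3\omega(\beta).$$

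*In particular, $J^*_{\rm droop}(m,\beta)\le16\,J^*_{\rm opt}(m,\beta)$.*

*Proof.* The first inequality is Lemma 4, and the second holds because droop control is admissible. For the third, write $\tau=\tau(m)$ and $\omega=\omega(\beta)$. Apply Lemma 5 with $\Pi$ from Lemma 6 and $\rho_i=4\delta_i$. Install converters on $S$ with

$$g_i=\frac1{\rho_i},\qquad \mu_i=\beta\,\frac{\sqrt{g_i}}{\sum_{j\in S}\sqrt{g_j}}\qquad(i\in S).$$

This design is within the budget for every outcome $S$. By (7) and (8),

$$2J_{\rm droop}(\mu,g)\le a+b^2,\qquad\text{where}\quad a=\operatorname{tr}G^S,\quad b=\frac1{\sqrt\beta}\sum_{i\in S}\sqrt{g_i}.$$

Lemmas 5 and 6 give

$$\mathrm E\,a\le4\sum_i\alpha_i+2\tau+4\sum_i\delta_i=4\omega+2\tau,$$

$$\mathrm E\,b=\frac1{\sqrt\beta}\sum_i\frac{\Pi_{ii}}{2\sqrt{\delta_i}}\le\frac1{\sqrt\beta}\sum_iq_i\sqrt{\delta_i}\le\sqrt\omega .$$

Let $\eta>0$ solve $\eta^2=4\omega+2\tau+\eta\sqrt\omega$. Then $\mathrm E(a+\eta b)\le\eta^2$, so some outcome has $a+\eta b\le\eta^2$. For that outcome $b\le\eta$, and hence $a+b^2\le\eta^2$.

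Since $\eta\sqrt\omega\le\eta^2/4+\omega$, we have $\eta^2\le\frac43(5\omega+2\tau)$. This proves the third inequality. The final claim follows from $\frac43\cdot2+\frac{10}3\cdot4=16$. ∎

The proof is constructive. It uses the convex program (9), eigendecompositions, and determinantal sampling. By Markov's inequality, a single sample satisfies $a+\eta b\le(1+\varepsilon)\eta^2$ with probability at least $\varepsilon/(1+\varepsilon)$. Its cost is then at most $16(1+\varepsilon)^2J^*_{\rm opt}(m,\beta)$.

The same lemmas cover ideal slack buses. As in [1], their currents are not charged, so for $m<n$ their best cost is

$$J^*_{\rm slack}(m)=\min_{1\le|S|\le m}\tfrac12\operatorname{tr}L_{-S}^{-1}.$$

**Corollary 8.** *Under Assumption 1, for $1\le m<n$ and every $\beta>0$,*

$$J^*_{\rm slack}(m)\le\tau(m)\le2J^*_{\rm opt}(m,\beta).$$

*Proof.* In Lemma 5, let $\Pi$ project onto the first $m$ eigenvectors of $L$. The block of $G^S$ indexed by the complement of $S$ dominates $L_{-S}^{-1}$. Letting $\rho\to0$ in (10) gives $\mathrm E\operatorname{tr}L_{-S}^{-1}\le2\tau(m)$. The second inequality is Lemma 4. ∎

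The poor scaling of the slack bus in [1] is thus caused by acting at a single terminal. No other control law for one converter removes it.

## V. Performance scaling in lattice networks

Consider the periodic lattice $\mathbb Z_s^d$, with $s\ge3$ and $n=s^d$. Its *$r$-fuzz* joins all pairs of nodes at lattice distance at most $r$; the case $r=1$ is the lattice itself.

**Assumption 2 (Bounded resistances).** All line resistances lie in a fixed interval $[\underline R,\overline R]\subset(0,\infty)$.

**Theorem 9 (Scaling with the budget).** *Let the network be the $r$-fuzz of $\mathbb Z_s^d$, and let Assumptions 1 and 2 hold. For $1\le m\le n/2$ and $1\le\beta\le n$, both $J^*_{\rm opt}(m,\beta)/n$ and $J^*_{\rm droop}(m,\beta)/n$ have the orders shown below. The implied constants depend only on $d,r,\underline R,\overline R$.*

| Lattice dimension | Cost per terminal |
|---|---|
| $d=1$ | $n/m+(n/\beta)^{1/4}$ |
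| $d=2$ | $\log(n/m)+\log(n/\beta)$ |
| $d\ge3$ | $1$ |

*Proof.* Let $L_0$ be the lattice Laplacian with unit weights. Route each additional edge along a shortest lattice path. Each lattice edge is used a bounded number of times, so Cauchy–Schwarz gives $c_1L_0\preceq L\preceq c_2L_0$ with positive constants of the stated kind. By Theorem 7, it suffices to estimate $\tau$ and $\omega$ for $L_0$.

By symmetry, every diagonal entry of $(L_0+tI)^{-1}$ is the same convex decreasing function of $t$. Jensen's inequality shows that the minimum in (9) is attained at $q_i=k:=\sqrt{\beta/n}$.

The eigenvalues of $L_0$ are $\sum_{l=1}^d4\sin^2(\pi z_l/s)$ for $z\in\mathbb Z_s^d$. In increasing order they satisfy $\lambda_{j+1}\asymp(j/n)^{2/d}$. Hence

$$\frac{\tau(m)}n\asymp\frac1n\sum_{j=m}^{n-1}\Big(\frac nj\Big)^{2/d},\qquad \frac{\omega(\beta)}n\asymp\frac1{nk}+\frac1n\sum_{j=1}^{n-1}\frac1{(j/n)^{2/d}+k}.$$

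For $d=1$, $d=2$ and $d\ge3$, the first expression has order $n/m$, $\log(n/m)$ and $1$. Since $n^{-1/2}\le k\le1$, the second has order $k^{-1/2}$, $1+\log(1/k)$ and $1$. ∎

In one and two dimensions, a bounded cost per terminal therefore requires both the number of converters and their total rating to grow in proportion to $n$. Communication relaxes neither requirement.

## VI. Examples

Both examples satisfy Assumption 1.

### A. The factor 5/4 is sharp

Take the complete graph with $L=I-\frac1n\mathbf 1\mathbf 1^T$, where $n>3$, and let $\beta=9/n$. With the uniform ratings $\mu_i=9/n^2$, Lemma 1 gives

$$J^*_{\rm opt}(n,\beta)\le\frac n3+\frac{n-1}2\le\frac{5n}6 .$$

Now consider any droop design within the budget. Put $\gamma_i=g_i/(1+g_i)$ and $\kappa=\sum_i\gamma_i$. The Sherman–Morrison formula gives

$$G_{ii}=(1-\gamma_i)+\frac{(1-\gamma_i)^2}\kappa\ge(1-\gamma_i)^2\Big(1+\frac1\kappa\Big).$$

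We have $g_i(1-\gamma_i)=\gamma_i$, and $\sum\gamma_i^2/\mu_i\ge\kappa^2/\beta$ by Cauchy–Schwarz. Thus (7) yields

$$2J_{\rm droop}\ge\Big(1+\frac1\kappa\Big)\Big(n-2\kappa+\frac{n\kappa^2}9\Big)\ge(n-3)\Big(1+\frac1\kappa\Big)\Big(1+\frac{\kappa^2}9\Big),$$

where the last step uses $2\kappa\le3+\kappa^2/3$. The function $(1+1/\kappa)(1+\kappa^2/9)$ is convex on $\kappa>0$, with minimum $25/12$ at $\kappa=3/2$. Therefore

$$\frac{J^*_{\rm droop}(n,\beta)}{J^*_{\rm opt}(n,\beta)}\ge\frac54\Big(1-\frac3n\Big).$$

No choice of ratings and droop gains improves the constant in Theorem 3.

### B. Redistribution is necessary

Join terminal 1 to every other terminal by a unit conductance. Join every pair of the other terminals by a conductance $\sigma$, and let $\mu=\beta e_1$.

On the $(n-2)$-dimensional space $\{x:x_1=0,\ \mathbf 1^Tx=0\}$, both $L$ and $M$ act as the scalar $1+(n-1)\sigma$. This space contributes

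$$\zeta=\frac{n-2}{2\big(1+(n-1)\sigma\big)}$$

to $J_{\rm opt}(\mu)$. On its orthogonal complement, in the basis $e_1$, $(\mathbf 1-e_1)/\sqrt{n-1}$, we have

$$L=\begin{bmatrix}n-1&-\sqrt{n-1}\\-\sqrt{n-1}&1\end{bmatrix},\qquad M^2=nL+\beta e_1e_1^T .$$

The Cayley–Hamilton theorem gives

$$M=\frac{M^2+\sqrt{n\beta}\,I}{\big(n^2+\beta+2\sqrt{n\beta}\big)^{1/2}} .$$

As $\beta\to\infty$, we get $M_{11}\to\infty$, $M_{12}\to0$ and $M_{22}\to\sqrt n$. Hence

$$J_{\rm opt}(\beta e_1)\longrightarrow\zeta+\frac1{1+\sqrt n}.$$

A slack bus at terminal 1 costs $\zeta+\frac12$, and droop control at terminal 1 costs at least as much.

For $\sigma=n$ we have $\zeta\le1/(2n)$. With the ratings held fixed and $\beta$ large, droop then loses a factor of order at least $\sqrt n$. So Theorem 3 fails for every constant if redistribution is forbidden.

For $\sigma=1$ all terminals are equivalent, and $\zeta\to\frac12$ as $n\to\infty$. The ratio of the slack bus cost to the limiting optimal cost tends to $2$. So the factor $2$ in Corollary 8 is sharp, and the factor $16$ in Theorem 7 cannot be replaced by a number below $2$.

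## VII. Summary and conclusions

We compared droop control with arbitrary controllers on a common converter budget, for resistive MTDC grids with the quadratic cost (2). When ratings may be redistributed over all terminals, the worst-case price of using droop is exactly $5/4$. When the ratings are fixed, it is unbounded. With uniform terminals and a limit on the number of converters, the worst-case price lies between $2$ and $16$, and the optimal cost is of order $\tau(m)+\omega(\beta)$. We have not determined the best constant in this last case. Line inductances, hard current limits, and voltage weights that are not proportional to the capacitances are outside the present results.
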